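# The Optimal Complexity of Newton Methods with Correction for Nonconvex Optimization under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods that use one Hessian and $m$ gradients per iteration to minimize a nonconvex function with an $L$-Lipschitz Hessian. Suppose that the global error bound $\|\nabla f(x)\|\ge\beta\operatorname{dist}(x,X)$ holds for the solution set $X$, and let $\chi=LD/\beta\ge1$. We show that the optimal dimension-free number of iterations needed to pass from distance $D$ to distance $D/2$ is $\Theta(\chi^{3/2}m^{-2/3})$ for $m\le\chi^{3/4}$. For functions with a unique minimizer, we determine this number for every $m$. The hard function has only one stationary point. It also shows that the Nesterov–Polyak rate under the Polyak–Łojasiewicz inequality is optimal for deterministic second-order methods in high dimension. Under a local error bound, we prove that the largest R-order that can be guaranteed in dimension $n\ge m+3$ is $(m+2+\sqrt{m^2+4m-4})/2$. For one Hessian and two gradients, the optimal order is therefore $2+\sqrt2$ rather than three.

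**Keywords:** regularized Newton method, correction step, nonconvex optimization, error bound, oracle complexity, order of convergence

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is twice continuously differentiable and may be nonconvex. We write $g=\nabla f$ and $H=\nabla^2f$. The set $X$ of global minimizers is assumed to be nonempty, and $f^*$ is the minimum value. Norms are Euclidean norms and the operator norms they induce. Our hypotheses, imposed either globally or near a solution, are

$$\|H(x)-H(y)\|\le L\|x-y\|,\qquad \|g(x)\|\ge\beta\operatorname{dist}(x,X).\tag{2}$$

The second inequality is the error bound. It permits nonisolated solutions and singular Hessians.

Li, Fukushima, Qi and Yamashita (2004) proved that a regularized Newton method converges quadratically on convex problems under a local error bound. Yue, Zhou and So (2019) obtained the same order for cubic regularization without convexity. Wang and Qin (2015) considered the nonconvex iteration

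$$(H(x_k)+\mu_kI)d_k=-g(x_k),\qquad (H(x_k)+\mu_kI)\widetilde d_k=-g(x_k+d_k),\tag{3}$$

with trial point $x_k+d_k+\widetilde d_k$. The correction $\widetilde d_k$ costs one more gradient but no new Hessian. Their results are global convergence, without a rate, and local cubic convergence. For Levenberg–Marquardt methods with $m$ steps per Jacobian, Fan (2013) obtained order $m+1$.

We ask how much the information used in (3) can achieve, both far from the solution set and near it. An **$m$-step method** is any deterministic method that, in each iteration, evaluates $H$ at one point, then evaluates $(f,g)$ at up to $m$ points, and then outputs a point. Each point may depend arbitrarily on the problem constants and on all earlier answers. We call an evaluation of $(f,g)$ a gradient evaluation. Scheme (3) has $m=2$.

**The global question.** Let (2) hold everywhere, let $\operatorname{dist}(x_0,X)\le D$, and put $\chi=LD/\beta\ge1$. For functions with a unique minimizer, Theorems 2.1 and 3.1 show that the optimal dimension-free number of iterations needed to reach distance $D/2$ is

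$$\Theta\left(1+\min\left\{\frac{\chi^{3/2}}{m^{2/3}},\ \frac{\chi^{7/4}}m\right\}\right).\tag{4}$$

The same formula holds for arbitrary solution sets when $m\le\chi^{3/4}$. For comparison, the exponent of $\chi$ for second-order methods on strongly convex functions is $2/7$ (Arjevani, Shamir and Shiff, 2019).

The closest work concerns stationary points of general nonconvex functions. Doikov, Chayti and Jaggi (2023) analyzed the reuse of Hessians. Adil, Bullins, Sidford and Zhang (2025) improved their trade-off, and Chen, Liu, Luo and Zhang (2026) removed the logarithmic factors. Lower bounds are due to Carmon, Duchi, Hinder and Sidford (2020), to Zhou (2026) for gradient methods, and to Wu et al. (2026) for separate gradient and Hessian budgets. Yue, Fang and Lin (2023) proved a first-order lower bound under the Polyak–Łojasiewicz inequality.

Our upper bound adapts these algorithmic ideas. The main global contribution is the lower bound, which does not follow from lower bounds for the larger class. An error bound excludes every saddle point and every spurious minimizer. It also limits the usual chain constructions. When $L=1$, a chain of $N$ orthogonal links of length $r$ has extent $r\sqrt N$ and slope of order $r^2$. This forces $\chi\gtrsim N$, so such a chain gives at best the exponent $1$. We obtain the exponent $3/2$ by folding a much longer chain into a ball of fixed radius without creating stationary points.

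**The local question.** Suppose (2) holds near a solution. Theorems 4.1 and 4.2 show that, for $n\ge m+3$, the optimal R-order of $m$-step methods is

$$p_m=\frac{m+2+\sqrt{m^2+4m-4}}2.\tag{5}$$

This exceeds $m+1$ for every $m\ge2$. The method that attains it recomputes the last correction once the next Hessian is available. The idea of evaluating the Hessian and the gradient at different points goes back to King (1972) and Werner (1979), whose order $1+\sqrt2$ for $m=1$ needs more smoothness than (2).

Section 2 gives the global algorithm and its complexity. Section 3 proves the matching lower bound. Section 4 treats local convergence, and Section 5 concludes. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. The Algorithm and Global Convergence

Dividing $f$ by $L$, we take $L=1$ in the algorithm and proofs of this section. The algorithm uses a regularized matrix of the kind in (3) and accumulates the corrections. It is a preconditioned form of the heavy-ball iteration of Marumo and Takeda (2024), whose energy argument we follow. We write $\langle u,v\rangle_B=u^TBv$ and $\|v\|_B^2=v^TBv$.

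**Algorithm 2.1** (one run)

Step 1. Given points $a,z$, the matrix $H(a)$, a number $r>0$ and an integer $T\ge1$, set

$$R=T^2r,\qquad \Lambda=\max\{0,-\lambda_{\min}(H(a))\},\qquad B=H(a)+(2\Lambda+5R)I.$$

Set $y_0=z$, $v_0=0$ and $t=0$.

Step 2. Set $v_{t+1}=v_t-B^{-1}g(y_t)$ and $y_{t+1}=y_t+v_{t+1}$.

Step 3. If $\|v_{t+1}\|_B^2>r^3$, stop and return a *descent point*. For $t=0$ this is $z+r^{3/2}v_1/\|v_1\|_B$. For $t\ge1$ it is whichever of $y_t,y_{t+1}$ has the smaller value.

Step 4. If $t+1<T$, increase $t$ by one and go to Step 2. Otherwise return the *final point* $\bar y+v_T/T$, where $\bar y=T^{-1}\sum_{i<T}y_i$.

A run uses at most $T+1$ gradient evaluations.

**Assumption 2.1** Both inequalities in (2) hold on $\mathbb R^n$, and $\operatorname{dist}(x_0,X)\le D$.

The next two lemmas use only the Lipschitz continuity of $H$.

**Lemma 2.1** Suppose $\|z-a\|\le3R$ and $\Lambda\le2R$. A descent point $z^+$ satisfies $\|z^+-z\|\le2r$ and $f(z^+)\le f(z)-r^3/5$. A final point satisfies $\|z^+-z\|\le r$ and $\|g(z^+)\|\le8r^2$.

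*Proof.* We have $B\succeq5RI$, and for $\|x-a\|\le5R$,

$$-B\preceq H(x)\preceq B,\qquad\|B-H(x)\|\le14R.\tag{6}$$

In particular, $\|v\|_B^2\le r^3$ implies $\|v\|\le r/(2T)$. Below, $\widehat H$ denotes an average of $H$ over a segment.

If the run stops in Step 3 with $t=0$, then (6) gives $f(z^+)-f(z)\le-r^{3/2}\|v_1\|_B+r^3/2\le-r^3/2$.

Suppose it stops there with $t\ge1$. The points $y_0,\dots,y_t$ lie within $r/2$ of $z$. Since $v_{t+1}=2v_t-v_{t-1}-B^{-1}\widehat Hv_t$, we have $\|v_{t+1}\|_B\le4r^{3/2}$, so $\|y_{t+1}-z\|\le2r$. The trapezoidal rule gives

$$f(y_i)-f(y_{i-1})\le\tfrac12\langle v_{i-1}-v_{i+1},v_i\rangle_B+\tfrac1{12}\|v_i\|^3.$$

Summing over $1\le i\le t$, we get

$$f(y_t)-f(z)\le-\tfrac12\langle v_t,v_{t+1}\rangle_B+r^3/96.$$

By (6),

$$f(y_{t+1})-f(y_t)\le\langle v_t,v_{t+1}\rangle_B-\tfrac12\|v_{t+1}\|_B^2.$$

Twice the first inequality plus the second gives $f(y_t)+f(y_{t+1})-2f(z)\le-r^3/2+r^3/48$. This proves the claimed decrease.

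For a final point, the average of $g(y_0),\dots,g(y_{T-1})$ is $-Bv_T/T$. Taylor expansion at $\bar y$ shows that this average differs from $g(\bar y)$ by at most $r^2/8$. Hence

$$\|g(z^+)\|\le r^2/8+\|(\widehat H-B)v_T\|/T\le r^2/8+7r^2.$$

The distance bound follows from $\|v_i\|\le r/(2T)$. $\square$

The rate in the next lemma is known (Chen et al., 2026). We include its short derivation.

**Lemma 2.2** From a point $z$ with $f(z)-f^*\le\Delta$, an $m$-step method finds $x$ with $\|g(x)\|\le\varepsilon$ in at most $C(1+\sqrt L\,\Delta\varepsilon^{-3/2}m^{-2/3})$ iterations.

*Proof.* Take $8r^2=\varepsilon$ and $T=\lfloor m^{1/3}\rfloor$, and repeat the following cycle. Let $a$ be the current point, and evaluate $H(a)$.

If $\Lambda>2R$, move a distance $R$ along a unit eigenvector $e$ of $\lambda_{\min}(H(a))$ with $\langle g(a),e\rangle\le0$. This decreases $f$ by at least $5R^3/6$.

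Otherwise perform $T^2$ successive runs with this $a$, stopping if a final point is returned. Every run starts within $2R$ of $a$, so Lemma 2.1 applies.

A cycle uses one Hessian and at most $T^2(T+1)\le2m$ gradients, so it fits into two iterations. Every cycle except the last decreases $f$ by at least $T^2r^3/5$. $\square$

**Theorem 2.1** Under Assumption 2.1, an $m$-step method finds $x$ with $\operatorname{dist}(x,X)\le D/2$ in at most $C(1+\chi^{3/2}m^{-2/3})$ iterations, where $\chi=LD/\beta$. If $X=\{x^*\}$ and $\chi\ge1$, then one Hessian and $C\chi^{7/4}$ gradient evaluations also suffice.

*Proof.* Begin with one cubic Newton step (Nesterov and Polyak, 2006). That is, let $z$ minimize the quadratic Taylor model at $x_0$ plus $\|\cdot-x_0\|^3/6$. Taylor's theorem gives

$$f(z)\le\min_y\{f(y)+\tfrac13\|y-x_0\|^3\}\le f^*+D^3/3.$$

The first assertion follows from the error bound and Lemma 2.2 with $\varepsilon=\beta D/2$.

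For the second assertion, keep $a=x_0$ throughout. Since $H(x^*)\succeq0$, we have $\Lambda\le D$. From the current point $z$, perform a run with

$$\varrho=\max\{D,\|z-a\|\},\qquad 8r^2=\beta\varrho/4,\qquad T=\lceil(\varrho/r)^{1/2}\rceil,$$

and repeat until a final point is returned. Lemma 2.1 applies because $R\ge\varrho$. Also $r\le\varrho/4$, because $\beta\le D$.

A run costs at most $C(\varrho/\beta)^{1/4}$ evaluations, and a descent point decreases $f$ by at least $c(\beta\varrho)^{3/2}$. The cost per unit of decrease is therefore at most $C\beta^{-7/4}D^{-5/4}$. All descent runs together cost at most $C\chi^{7/4}$.

The final point satisfies $\|z^+-x^*\|\le\varrho/4$. Hence $\|z-a\|\le D+\varrho/2$, which gives $\varrho\le2D$. Thus $\|z^+-x^*\|\le D/2$, and the last run costs at most $C\chi^{1/4}$. $\square$

## 3. Optimality of the Global Rate

We first construct a long valley inside a bounded ball. We then interrupt it by locks, each of which takes many evaluations to open. The variables of a lock are pulled back to zero after it has been passed, which keeps the distance to the solution bounded.

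Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Fix also a smooth positive nondecreasing function $\Phi$ whose derivative has compact support and satisfies $\Phi'\ge11$ on $[-1,11]$.

### 3.1 A Long Valley with One Stationary Point

Hiding a tube inside a background field is an idea of Hirsch, Papadimitriou and Vavasis (1989). Fearnley, Goldberg, Hollender and Savani (2023) used gradient versions of it in the plane. We need a version whose derivative bounds are independent of the length of the tube.

Let $N\ge40$, let $e_1,\dots,e_N$ be orthonormal vectors in a Euclidean space $U$, and write $u_i=\langle u,e_i\rangle$. Put $h(t)=\exp(-1/(4-t^2))$ for $|t|<2$ and $h(t)=0$ otherwise. For $-1<t<N+2$, let $\theta(t)$ be the normalization of $\sum_ih(t-i)e_i$. Extend $\theta$ by $e_1$ on the left and by $e_N$ on the right.

Choose a smooth function $\rho$ with

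$$\rho(t)=t+2\ \ (t\le1),\qquad \rho(t)=t-N+5\ \ (t\ge N),\qquad 1/N\le\rho'\le1,$$

whose derivatives of each positive order are bounded independently of $N$. Set $\gamma=\rho\theta$. This curve runs along the $e_1$-axis for $t\le0$ and along the $e_N$-axis for $t\ge N+1$. In between, $2\le\rho\le6$.

We claim that

$$\|\gamma(t)-\gamma(t')\|\ge c\min\{1,|t-t'|\}.\tag{7}$$

For $t\in[1,N]$, the vector $\theta(t)$ has two consecutive positive coordinates. Since $(\log h)''<0$, their ratio has a nonzero derivative of fixed sign wherever both are positive. Thus $\theta$ is an injective immersion on $[1,N]$. Up to a shift of indices, only finitely many pieces $\theta|_{[j,j+5]}$ with integer $j$ occur as $N$ varies. Also $\theta(t)\perp\theta(t')$ for $t,t'\in[1,N]$ with $|t-t'|\ge4$. Compactness therefore gives (7) for $\theta$ on $[1,N]$. To pass to $\gamma$, use $\rho'=1$ outside $[1,N]$ together with

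$$\|\gamma(t)-\gamma(t')\|\ge\tfrac12|\rho(t)-\rho(t')|,\qquad \|\gamma(t)-\gamma(t')\|\ge2\|\theta(t)-\theta(t')\|\quad(t,t'\ge0).$$

Let $u$ lie within a sufficiently small absolute distance of the curve. By (7), the parameters of the nearby curve points lie in a short interval, on which $\|u-\gamma(t)\|^2$ is uniformly strongly convex. Hence $u$ has a unique nearest point $\gamma(t(u))$. Put $w=u-\gamma(t(u))$. By the implicit function theorem, $t(u)$ is smooth, its derivatives of orders one to three are bounded by $C$, and

$$\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\langle w,\gamma''\rangle},\qquad\nabla\|w\|^2=2w.$$

Fix a smooth function $\varphi(\rho)\le\rho^2/2$ with the following properties. Equality holds outside $[-1,20]$. On $[1,6]$ it equals $-\rho^2/2$. Its only critical point is a nondegenerate minimum $\varphi(10)=-200$. Put $A(\rho)=\rho^2/2-\varphi(\rho)$.

Let $\psi(s)=\exp(1-1/(1-s))$ for $s<1$ and $\psi(s)=0$ otherwise. For a small absolute constant $\eta\le1/2$, define

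$$W(u)=A(\rho(t(u)))\,\psi(\|w\|^2/\eta^2),\qquad F(u)=\tfrac12\|u\|^2-W(u),$$

with $W=0$ outside the tube of radius $\eta$. The function $W$ is smooth and nonnegative, and its derivatives up to order three are bounded by $C$.

**Lemma 3.1** With $u^*=10e_N$, we have $\|\nabla F(u)\|\ge(c/N)\|u-u^*\|$ for all $u\in U$.

*Proof.* The origin lies on the curve. Outside the tube we therefore have $\|\nabla F\|=\|u\|\ge\eta$, which suffices. Inside the tube,

$$\nabla F=\gamma+(1-2A\psi'/\eta^2)w-\psi A'\rho'\nabla t.$$

On the two straight parts, the normal component has norm at least $\|w\|$. The axial component is $\varphi'(\rho)+(1-\psi)A'$, whose absolute value is at least $c|\rho-10|-C\|w\|$. Thus $\|\nabla F\|\ge c(\|w\|+|\rho-10|)\ge c\|u-u^*\|$.

On the curved part, $A=\rho^2$ and $\|u-u^*\|\le17$. If $1/4\le\psi\le3/4$, the component along $w$ is at least $c/\eta-6$, with $c$ independent of $\eta$. This is at least $1$ for small $\eta$. Otherwise,

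$$|\langle\nabla F,\gamma'\rangle|=\rho\rho'\,\big|1-2\psi(1+O(\eta))\big|\ge\frac1{2N}.\qquad\square$$

### 3.2 The Locks

A lock is built from monotone links as in Carmon et al. (2020). Each link is a tridiagonal chain with averaged input and output, in the spirit of Zhou (2026). Gate variables hide groups of links from Hessian evaluations. Zhang, Chen, Liu and Zhang (2026) use a related grouping for convex problems.

Let $r>0$ and an integer $T\ge1$ satisfy $R:=T^2r\le1$. Put $k=T^2$ and $J=\lceil R^{-2}\rceil$. A lock has the following variables:

- a key $s\in\mathbb R$;
- gates $\tau_1,\dots,\tau_{3J}\in\mathbb R$;
- links $v_1,\dots,v_{3Jk}\in\mathbb R^{3T}$, where link $l$ belongs to block $b(l)=\lceil l/k\rceil$.

Its Euclidean coordinates are $y=(s,(R\tau_b)_b,(rv_l)_l)$.

Define a symmetric matrix $Q$ by $v^TQv=100T^2\sum_{j<3T}(v_{j+1}-v_j)^2$ for $v\in\mathbb R^{3T}$. Then $\|Q\|\le400k$, and its smallest nonzero eigenvalue is $400T^2\sin^2(\pi/(6T))\ge44$.

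Let $\omega^-$ be the unit vector proportional to $(T,T-1,\dots,1,0,\dots,0)$, and let $\omega^+$ be its mirror image. Their squared inner products with the unit constant vector equal $(T+1)/(4T+2)\ge1/4$. Consequently, for $\omega,\omega'\in\{\omega^-,\omega^+\}$ and $\sigma\in[0,1]$,

$$\omega^TQ\omega\le300,\qquad\omega^T(I+\sigma Q)^{-1}\omega\ge\tfrac14,\qquad\tfrac15\le\omega^T(I+Q)^{-1}\omega'\le1.\tag{8}$$

Write $v_l^\pm=\langle\omega^\pm,v_l\rangle$, with $v_l^+=1$ for $l\le0$. Let $\bar\tau$ be the average of the last $J$ gates. Put

$$\Theta(s)=\int_0^s\Psi,\qquad E(\tau,z)=\Theta\big(\Psi(\tau)+\tfrac12\|z\|^2\big)-\Theta(\Psi(\tau)),\qquad z_b=k^{-3/2}(Q^{1/2}v_l)_{b(l)=b}.$$

For an absolute constant $\kappa\ge1$, chosen below, define

$$V(y)=\frac{\kappa r^2}{2R}\Big(s^2+\sum_b(R\tau_b)^2\Big)+\frac r2\sum_l\|rv_l\|^2+R^3\sum_bE(\tau_b,z_b),$$

$$P(y)=r^3\sum_l\Psi(v_{l-1}^+)\Phi(v_l^-)+\kappa r^3\sum_l\Psi(v_{l-k}^+)\Phi(\tau_{b(l)})+\frac{\kappa r^2}R\Psi(\bar\tau)\Phi(s).$$

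We call the terms containing $E$ the *elastic terms*.

**Lemma 3.2**

(a) We have $0\le P\le Cr^2/R$. The derivatives of $P$ of orders one to three, and those of $V$ of orders two and three, are bounded by $C$.

Now let $\lambda\in[0,1]$ and $\nu\ge0$, where $\nu=0$ unless $s\in(1/2,1)$. Define $\zeta$ by $\nabla V-\lambda\nabla P-\nu\nabla s=r^2\zeta$.

(b) We have $\|y\|\le C(1+\|\zeta\|)$. If $\lambda=\nu=0$, then $\|y\|\le\|\zeta\|$.

(c) If $\lambda=1$ and $\|\zeta\|\le1$, then $s>1$.

*Proof.* (a) Counting terms gives the bound on $P$ and $\|\nabla P\|\le Cr^2(\sqrt{Jk}+1/R)\le C$.

Suppose each group of variables occurs in boundedly many terms of a sum. Then a derivative of order two or three of the sum is bounded by a constant times the largest such derivative of a term. This handles the first sum in $P$.

Group the second sum by blocks. Within a block, $\sum_l\Psi(v_{l-k}^+)$ has value at most $k$, gradient at most $C\sqrt k/r$, and $j$-th derivative at most $Cr^{-j}$ for $j=2,3$. The $j$-th derivative of $\Phi(\tau_b)$ is at most $C(kr)^{-j}$. The product rule gives the claim. For the last term of $P$, use $\|\nabla\bar\tau\|\le1$.

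The second and third derivatives of $E$ are bounded, since for $\|z\|^2\ge2$ it equals $\|z\|^2/2$ plus a function of $\Psi(\tau)$. The linear map $y\mapsto(\tau_b,z_b)$ has norm at most $20/R$. This proves the bounds for $V$.

(b) In components, with $b=b(l)$ in the first line, the definition of $\zeta$ reads

$$\begin{aligned}
(I+\sigma_bQ)v_l&=p_l\omega^-+q_l\omega^++\zeta_l,\\
\kappa\tau_b&=\lambda\kappa\overline\Psi_b\,\Phi'(\tau_b)+a_b-d_b+\zeta'_b,\\
\kappa s&=\lambda\kappa\Psi(\bar\tau)\Phi'(s)+R(\nu/r^2+\zeta'').
\end{aligned}\tag{9}$$

Here $\overline\Psi_b$ is the average of $\Psi(v_{l-k}^+)$ over block $b$. The other coefficients have these properties:

- $\sigma_b=\Psi(\Psi(\tau_b)+\|z_b\|^2/2)\in[0,1]$, and $\sigma_b=1$ if $\tau_b\ge1$;
- $p_l=\lambda\Psi(v_{l-1}^+)\Phi'(v_l^-)$;
- $q_l,a_b\in[0,C\kappa]$, and $q_l=0$ unless $v_l^+<1$;
- $0\le d_b\le Ck^{-1}\sum_{b(l)=b}v_l^TQv_l$ with $C$ independent of $\kappa$, and $d_b=0$ unless $\tau_b\in(1/2,1)$.

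It follows that $\|v_l\|\le C+\|\zeta_l\|$, $|\tau_b|\le C+|\zeta_b'|$ and $|s|\le C+|\zeta''|$. Since $Jkr^2\le JR^2\le2$, the first bound follows.

The elastic terms contribute nonnegatively to $\langle\nabla V,y\rangle$. Hence $\langle\nabla V,y\rangle\ge r^2\|y\|^2$, which proves the second bound.

(c) If $q_l\ne0$, then (8) and (9) give $1>v_l^+\ge q_l/4-p_l-1$. Thus all $p_l$ and $q_l$ are bounded independently of $\kappa$. Since $(I+\sigma_bQ)^{-1}$ is a contraction that commutes with $Q$,

$$v_l^TQv_l\le3\big(300p_l^2+300q_l^2+400k\|\zeta_l\|^2\big).$$

So $d_b\le C_1$ for a constant $C_1$ independent of $\kappa$. Choose $\kappa=C_1+1$. Then

$$\tau_b\ge\overline\Psi_b\Phi'(\tau_b)-1,\qquad s\ge\Psi(\bar\tau)\Phi'(s)-1.\tag{10}$$

We prove $v_l^+\ge1$ by induction on $l$. Suppose this holds for all earlier links, and let $b=b(l)$. Then $\overline\Psi_b=1$, so (10) and the choice of $\Phi$ give $\tau_b>1$. Thus $\sigma_b=1$, and (8) gives

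$$v_l^+\ge(p_l+q_l)/5-1,\qquad-1\le v_l^-\le p_l+q_l+1.$$

If $v_l^+<1$, then $p_l+q_l<10$ and $v_l^-\in[-1,11]$. But then $p_l=\Phi'(v_l^-)\ge11$, a contradiction.

The induction also shows that all gates exceed $1$. Hence $\Psi(\bar\tau)=1$, and (10) gives $s>1$. $\square$

### 3.3 The Lower Bound

Let $S=\lfloor c_1R/r^2\rfloor$ for a small absolute constant $c_1$, and let $N=20(S+1)$. We assume that $r$ is below a small absolute constant, so that $S\ge1$.

Fix a smooth function $\pi:\mathbb R\to[0,1]$ that equals $1$ on $[-4,4]$ and vanishes outside $[-5,5]$. For $1\le i\le S$, put

$$\lambda_i(u)=\Psi\Big(\sum_{|j-20i|\le7}\Psi(u_j)\Big),\qquad W_i(u)=W(u)\,\pi(t(u)-20i).$$

On the support of $W_i$, one of the coordinates $u_j$ in this sum is at least $3/2-\eta\ge1$. So $\lambda_i=1$ there. For $x=(u,y_1,\dots,y_S)$, define

$$f(x)=F(u)+\sum_{i=1}^S\Big[W_i(u)(1-\Psi(s_i))+V(y_i)-\lambda_i(u)P(y_i)\Big].\tag{11}$$

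**Lemma 3.3** The second and third derivatives of $f$ are bounded by $C$. Its unique minimizer is $x^*=(u^*,0)$, and

$$\|\nabla f(x)\|\ge cr^2\|x-x^*\|\quad\text{for all }x.\tag{12}$$

Moreover, $f^*=-200$, $f(0)\le0$, and $f(x)\ge-36$ whenever $u_N=0$.

*Proof.* The functions $W_i$ have disjoint supports, and the terms $\lambda_iP(y_i)$ involve disjoint sets of variables. The derivative bounds therefore follow from Lemma 3.2(a).

Call lock $i$ *active* if $u_j\ge1/2$ for some $j$ with $|j-20i|\le7$. For an inactive lock, $\lambda_i$ and $W_i$ vanish near $u$. The number of active locks is at most $4\min\{\|u\|^2,\|u-u^*\|^2\}$.

Put $G=\|\nabla f(x)\|/r^2$. Apply Lemma 3.2(b) to each lock, with $\lambda=\lambda_i(u)$ and $\nu=W_i(u)\Psi'(s_i)$. This gives

$$\|(y_1,\dots,y_S)\|\le C(\|u-u^*\|+G).$$

To prove (12), it remains to show that $\|u-u^*\|\le17G$.

This is immediate if $G>1$ and $u$ lies in the support of some $W_i$. In every other case, all the terms $W_i(1-\Psi(s_i))$ vanish near $x$; when $G\le1$ this follows from Lemma 3.2(c). Lemmas 3.1 and 3.2(a), together with the count of active locks, then give

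$$\|\nabla_uf\|\ge\Big(\frac cN-\frac{Cr^2}R\Big)\|u-u^*\|\ge r^2\|u-u^*\|,$$

provided $c_1$ is small enough. This proves (12).

Finally, $\sum_i\lambda_iP(y_i)\le Cr\|u\|^2\le\|u\|^2/4$ for small $r$. Thus $f$ is coercive and $f\ge-W$. By (12), its minimizer is $x^*$. We have $f(x^*)=\varphi(10)$ and $f(0)=\varphi(0)\le0$. If $u_N=0$, then $u$ is outside the part of the tube where $\rho\ge6$, so $W(u)\le36$. $\square$

**Theorem 3.1** Let $\chi=LD/\beta\ge C$, $1\le T\le\chi^{1/4}$ and $n\ge C\chi^{7/4}$. Consider a deterministic method on $\mathbb R^n$ that makes at most $N_g$ gradient evaluations and $N_H$ Hessian evaluations, in any order, where

$$N_g/T+N_HT^2\le c\chi^{3/2}.\tag{13}$$

Then there is a $C^\infty$ function satisfying Assumption 2.1 on which the output $\hat x$ satisfies $\|\hat x-x^*\|\ge D$. This function has only one stationary point $x^*$, and its gradient is $CLD$-Lipschitz.

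*Proof.* Take $x_0=0$. The function (11) satisfies Assumption 2.1 with constants $C$, $cr^2$ and $10$. Choose $r\asymp\chi^{-1/2}$ so that the corresponding ratio equals $\chi$. Rescaling the argument and the value of $f$ then gives the prescribed $L,\beta,D$. Replace $T$ by $\lfloor\min\{T,r^{-1/2}\}\rfloor$, which changes it by at most a constant factor.

Split $\mathbb R^n$ into three orthogonal subspaces of comparable dimension: one for $u$, one for all keys and gates, and one for all links. The coordinates in (11) are taken along orthonormal vectors in these subspaces, which we choose during the computation. The first subspace is $U$. In the other two, extend the explicit quadratic terms of $V$ to the full squared norms, with the same coefficients. These coefficients are at least $r^2$, so Lemma 3.3 remains valid.

*Levels.* Put $K=k(T+2)$ and $o_i=(i-1)(JK+1)$. Assign levels to the coordinates as follows.

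- For $l\le Jk$, link $l$ of lock $i$ occupies the $T+2$ levels that follow $o_i+(l-1)(T+2)$. Its first $T$ coordinates share the first of these levels. Its middle $T$ coordinates take one level each. Its last $T$ coordinates share the last level.
- In lock $i$, gate $1$ has level $o_i+1$. For $2\le b\le J+1$, gate $b$ has level $o_i+(b-2)K+1$.
- All other coordinates of lock $i$ have level $o_{i+1}$.
- The coordinates $u_j$ with $20(i-1)<j\le20i$ have level $o_i$.

In particular, $u_N$ has level $o_{S+1}>SJK$.

*What one evaluation reveals.* Suppose that all coordinates of $x$ above level $j$ vanish, where $o_i\le j<o_{i+1}$. All coordinates of earlier locks have level at most $j$. Near $x$, later locks contribute only their explicit quadratic terms.

If $u$ lies in the closed tube, then $t(u)<20i+2$, since otherwise $u\perp\gamma(t(u))$. If $t(u)>20i-3$, then $s_i=0$ implies that $-W+W_i(1-\Psi(s_i))$ vanishes near $x$. If $t(u)\le20i-3$, the nearby part of $\gamma$ involves only $e_1,\dots,e_{20i}$.

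Since $\Psi$ vanishes near zero, $\lambda_i$ locally involves only nonzero coordinates of $u$. For the same reason, each term of $P(y_i)$ either vanishes near $x$ or involves only levels at most $j+1$. Apart from the elastic terms, $f$ is therefore locally a function of the three component norms and of the coordinates of level at most $j+1$.

An elastic term vanishes near $x$ unless its gate or one of its links is nonzero. In that case it involves only levels at most $j+2K$. Its gradient at $x$ involves only levels at most $j+1$, because $Q$ is tridiagonal and $\Psi'(0)=0$.

Hence $f(x)$ and $g(x)$ do not depend on the choice of the vectors above level $j+1$, as long as these are orthogonal to $x$. Likewise, $H(x)$ does not depend on the vectors above level $j+2K$.

*The adversary.* First fix the vectors of level $0$. At each gradient evaluation fix one more level, and at each Hessian evaluation fix $2K$ more levels. Always choose the new vectors orthogonal to all query points so far, including the current one. By the preceding paragraph, each answer is consistent with all later choices.

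We have $SJ\ge cr^{-3}T^{-2}$ and $K\ge T^3$. So (13) gives $N_g+2KN_H<SJK$, and $e_N$ is still free when the method stops. Choose all remaining vectors orthogonal to the output as well. Then $\|\hat x-x^*\|\ge10$, which becomes $D$ after rescaling.

The number of vectors and query points is $O(SJK)=O(\chi^{7/4})$, so the dimension suffices. $\square$

For $I$ iterations of an $m$-step method, take $N_H=I$, $N_g=mI$ and $T=\min\{m^{1/3},\chi^{1/4}\}$. At least one iteration is always necessary, as two quadratics centered at opposite points show. Together with Theorem 2.1, this proves (4).

The same function settles the corresponding question under the Polyak–Łojasiewicz inequality.

**Corollary 3.1** Consider functions with an $L$-Lipschitz Hessian that satisfy $\|g\|^2\ge2\mu(f-f^*)$ everywhere and $f(x_0)-f^*\le\Delta$. Let $\xi=(L^2\Delta/\mu^3)^{1/4}\ge C$ and $m\le\xi^{1/2}$. The optimal dimension-free number of iterations of an $m$-step method needed to reach $f-f^*\le\Delta/2$ is $\Theta(\xi m^{-2/3})$.

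*Proof.* For the upper bound, use Lemma 2.2 with $\varepsilon^2=\mu\Delta$.

For the lower bound, Lemma 3.3 gives $f-f^*\le C\|x-x^*\|^2\le Cr^{-4}\|g\|^2$. Thus (11) belongs to the class with $\Delta=200$ and $\xi\asymp r^{-3}$. The quantity $\xi$ is invariant under rescaling. Run the adversary above with $T\asymp m^{1/3}$. After at most $c\xi m^{-2/3}$ iterations, the output has $u_N=0$, and hence $f-f^*\ge164>\Delta/2$. $\square$

For $m=1$, this matches the global rate of cubic regularization on gradient dominated functions of degree two (Nesterov and Polyak, 2006).

## 4. Local Convergence

### 4.1 A Method of Order $p_m$

For a symmetric matrix $A$, let $A^\dagger$ be obtained by inverting the eigenvalues that are at least $\beta/2$ and replacing the others by zero. Truncated inverses are an established tool for nonisolated solutions (Zeng, 2021).

**Algorithm 4.1**

Step 1. Given $x_0$, set $k=0$.

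Step 2. Evaluate $A_k=H(x_k)$. If $k=0$, set $y_{0,1}=x_0$. Otherwise use the stored gradient to set

$$y_{k,1}=y_{k-1,m}-A_k^\dagger g(y_{k-1,m}).$$

Step 3. For $i=1,\dots,m$, evaluate $g(y_{k,i})$ and set $y_{k,i+1}=y_{k,i}-A_k^\dagger g(y_{k,i})$.

Step 4. Output $x_{k+1}=y_{k,m+1}$, increase $k$ by one and go to Step 2.

**Assumption 4.1** We have $0<\operatorname{dist}(x_0,X)\le\beta/(45L)$, and (2) holds on the open ball with center $x_0$ and radius $10\operatorname{dist}(x_0,X)$.

If (2) holds near a solution, then every $x_0\notin X$ close enough to that solution satisfies this assumption. In the proofs we again take $L=1$. We write $\bar y$ for a nearest point of $X$ to $y$.

**Lemma 4.1** Suppose (2) holds on an open ball containing $y$ and $\bar y$. Let $\delta=\|y-\bar y\|$, and let $A$ be symmetric with $\|A-H(\bar y)\|\le\eta\le\beta/4$. Then

$$\|y-A^\dagger g(y)-\bar y\|\le(4\eta+L\delta)\delta/\beta.$$

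*Proof.* Put $\bar H=H(\bar y)\succeq0$ and $e=y-\bar y$. We first verify two known consequences of the error bound (Rebjock and Boumal, 2023).

If $\bar Hv=0$, then $\operatorname{dist}(\bar y+tv,X)=O(t^2)$ for both signs of $t$. Since $\bar y$ is nearest to $y$, we get $e\perp v$. Thus $e$ lies in the range of $\bar H$.

Next let $v$ be a unit eigenvector with eigenvalue $\lambda>0$, and let $z_t\in X$ be nearest to $\bar y+tv$. From $g(z_t)=0$ we get $\langle v,z_t-\bar y\rangle=O(t^2)$. Hence $\operatorname{dist}(\bar y+tv,X)\ge t-O(t^2)$, and the error bound gives $\lambda\ge\beta$.

The eigenvalues of $A$ below $\beta/2$ therefore lie in $[-\eta,\eta]$. For $\Pi=I-A^\dagger A$, this gives $\|\Pi\bar H\|\le2\eta$, and so $\|\Pi e\|\le2\eta\delta/\beta$. The lemma follows from $\|A^\dagger\|\le2/\beta$ and

$$e-A^\dagger g(y)=\Pi e+A^\dagger(A-\bar H)e-A^\dagger(g(y)-\bar He).\qquad\square$$

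The number $p_m$ in (5) is the larger eigenvalue of

$$M=\begin{pmatrix}m+1&m-1\\1&1\end{pmatrix},$$

with eigenvector $(p_m-1,1)^T$.

**Theorem 4.1** Under Assumption 4.1, Algorithm 4.1 converges to a point $x^*\in X$, and

$$\|x_k-x^*\|\le\frac\beta L\,3^{-p_m^k/2}.$$

*Proof.* Put

$$h_k=\|x_k-y_{k,1}\|+\operatorname{dist}(y_{k,1},X),\qquad\delta_k=\operatorname{dist}(y_{k,m},X).$$

Suppose $h_k\le\beta/45$, as is true for $k=0$. Induction on $i\le m$ gives

$$\|\bar y_{k,i}-x_k\|\le2h_k,\qquad\|y_{k,i+1}-\bar y_{k,i}\|\le\frac{9h_k}\beta\operatorname{dist}(y_{k,i},X)\le3^{-i}h_k.\tag{14}$$

Indeed, the first bound implies the second by Lemma 4.1. The second gives $\|\bar y_{k,i+1}-\bar y_{k,i}\|\le2\cdot3^{-i}h_k$. Since $\|\bar y_{k,1}-x_k\|\le h_k$, the first bound is preserved.

In particular, $\delta_k\le h_k$ and $\|x_{k+1}-\bar y_{k,m}\|\le9h_k\delta_k/\beta\le\delta_k/3$. Applying Lemma 4.1 to Step 2 gives $\|y_{k+1,1}-\bar y_{k,m}\|\le3\delta_k^2/\beta$. Therefore

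$$h_{k+1}\le\frac{15h_k\delta_k}\beta\le\frac{h_k}3,\qquad\delta_{k+1}\le\Big(\frac{9h_{k+1}}\beta\Big)^{m-1}\frac{3\delta_k^2}\beta.$$

Also $\|x_{k+1}-x_k\|\le3h_k$. All points used thus remain within $8h_0$ of $x_0$, which justifies each application of Lemma 4.1. The sequence converges to some $x^*\in X$, with $\|x_k-x^*\|\le9h_k/2$.

Set $\hat h_k=15h_k/\beta$ and $\hat\delta_k=15\delta_k/\beta$. Then

$$\hat\delta_{k+1}\le\hat\delta_k^{m+1}\hat h_k^{m-1},\qquad\hat h_{k+1}\le\hat\delta_k\hat h_k,\qquad\hat\delta_0\le3^{-m},\qquad\hat h_0\le3^{-1}.$$

Since $(m,1)\ge\frac12(p_m-1,1)$ componentwise, iterating $M$ gives $\hat h_k\le3^{-p_m^k/2}$. $\square$

**Corollary 4.1** Under Assumption 2.1, for $0<\varepsilon\le\beta/(3L)$, an $m$-step method reaches $\operatorname{dist}(x,X)\le\varepsilon$ within

$$C\big(\chi^{3/2}m^{-2/3}+\log(2m)\big)+\log_{p_m}\log\frac\beta{L\varepsilon}$$

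iterations.

*Proof.* Apply Theorem 2.1 repeatedly until the distance is at most $\beta/(45L)$, and then apply Theorem 4.1. The leading costs of the halvings form a geometric series. The number of halvings is $O(\log(2+\chi))$, which is $O(\chi^{3/2}m^{-2/3}+\log(2m))$. $\square$

### 4.2 No Method Has a Higher Order

**Theorem 4.2** Fix $n\ge m+3$, an $m$-step method on $\mathbb R^n$ started at $0$, and $D>0$. There is a function with a $1$-Lipschitz Hessian and $\frac12I\preceq H\preceq\frac32I$ whose minimizer satisfies $\|x^*\|\le D$, and on which the outputs obey

$$\|x_k-x^*\|\ge\exp(-C_{m,D}\,p_m^k)\quad\text{for all }k\ge1.$$

This function satisfies (2) with $L=1$ and $\beta=1/2$.

*Proof.* We may assume that each iteration makes exactly $m$ gradient evaluations. Let $q_1,q_2,\dots$ be all the query points in order. For a small absolute constant $c$, put $s_0=\min\{D,1\}/100$ and $s_1=cs_0/2$. For $t\ge2$, define

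$$s_t=\begin{cases}c2^{-t}s_{t-2}^2&\text{if query }t-1\text{ is a Hessian query},\\ c2^{-t}s_{t-1}s_j&\text{otherwise},\end{cases}\tag{15}$$

where $j$ is the last Hessian query before $t$. Induction gives $s_t\le s_{t-1}/100$.

We construct functions $f_t=f_{t-1}+\phi_t$, starting from $f_0=\|x\|^2/2$, and answer query $t$ from $f_t$. Let $z_t$ minimize $f_t$.

Let $\mathcal A_t$ be the affine hull of $q_t$, the gradient points since the last Hessian query before $t$, and the most recent output if there is one. These are at most $m+2$ points, all determined by earlier answers. Write $z=z_{t-1}$, and choose a unit vector $v$ orthogonal to $\mathcal A_t-z$. We will choose $\phi_t$ so that it preserves all earlier answers and

$$\nabla\phi_t(z)=s_tv,\qquad\|D^2\phi_t\|\le2^{-t-1},\qquad\|D^3\phi_t\|\le2^{-t-1}.\tag{16}$$

Then $z-z_t=s_t\widehat H^{-1}v$ for an averaged Hessian satisfying $\frac12I\preceq\widehat H\preceq\frac32I$. Hence

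$$\|z_t-z_{t-1}\|\le2s_t,\qquad\operatorname{dist}(z_t,\mathcal A_t)\ge2s_t/3.\tag{17}$$

All later minimizers therefore stay at distance at least $s_t/2$ from $\mathcal A_t$.

Take $\phi_1=s_1\langle v,x\rangle$. Let $\vartheta$ be a smooth radial function that equals $1$ for $\|x\|\le1/8$ and $0$ for $\|x\|\ge1/4$. For $t\ge2$ there are two cases.

Case (1): query $t-1$ is a Hessian query. Choose $\sigma\in\{s_{t-2},s_{t-2}/4\}$ so that $\vartheta((x-z)/\sigma)$ is constant near $q_{t-1}$. This is possible because the two transition annuli are disjoint. Set

$$\phi_t(x)=s_t\langle v,x-z\rangle\,\vartheta((x-z)/\sigma).$$

Its Hessian vanishes at $q_{t-1}$, and all earlier query points lie outside its support. Its second and third derivatives are at most $Cs_t/s_{t-2}^2$.

Case (2): query $t-1$ is a gradient query. By (17), there is an affine function $\ell$ that vanishes at $q_{j+1},\dots,q_{t-1}$ and satisfies $\ell(z)=1$ and $\|\nabla\ell\|\le3/(2s_{t-1})$. Set

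$$\phi_t(x)=s_t\langle v,x-z\rangle\,\ell(x)\,\vartheta((x-z)/s_j).$$

Both affine factors vanish at $q_{j+1},\dots,q_{t-1}$, so $\phi_t$ and its gradient vanish there. The points $q_1,\dots,q_j$ lie outside its support. Its second and third derivatives are at most $Cs_t/(s_{t-1}s_j)$.

In both cases, (15) gives (16) when $c$ is small. The functions $f_t$ converge in $C^2$ on compact sets to a function $f$ with the stated bounds. It agrees with all the answers, and its minimizer is $x^*=\lim z_t$, with $\|x^*\|\le D$.

Let $a_k$ and $b_k$ be the values of $\log(1/s_t)$ at the last gradient query and at the Hessian query of iteration $k$, respectively. By (15),

$$b_{k+1}=a_k+b_k+O_m(k),\qquad a_{k+1}=2a_k+(m-1)b_{k+1}+O_m(k).$$

Thus $(a_{k+1},b_{k+1})^T=M(a_k,b_k)^T+O_m(k)$. The eigenvalues of $M$ are $p_m\ge2$ and $2/p_m\le1$, so $b_{k+1}\le C_{m,D}\,p_m^k$.

The output $x_k$ belongs to $\mathcal A_t$ at the next Hessian query. Hence $\|x_k-x^*\|\ge e^{-b_{k+1}}/2$. $\square$

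## 5. Concluding Remarks

For deterministic methods and a Lipschitz Hessian, we have determined what corrections can achieve under an error bound. Under a global bound and for $m\le\chi^{3/4}$, using $m$ gradients per Hessian reduces the optimal dimension-free iteration count from order $\chi^{3/2}$ to order $\chi^{3/2}m^{-2/3}$. Under a local bound and for $n\ge m+3$, the optimal R-order is $p_m$.

Three questions are not settled here. The lower bounds do not cover randomized methods. For nonisolated solutions and $m>\chi^{3/4}$, our global upper and lower bounds differ. Finally, the algorithms use the problem constants, and we have not analyzed adaptive versions.
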